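# The Price of Competition for Plays: Tight Worst-Case Bounds for Multi-play Bandits with Scarce Shareable Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multi-play bandits with shareable arms in the capacity-scarce setting of Li, Xie and Lian (2025). In each slot, up to $N$ plays are spread over $K\ge3$ arms whose unknown capacities sum to at most $N$. Each play costs $c$, and each arm's reward carries additive noise of scale $\sigma$. The known instance-independent regret bounds are $\Omega(\sigma\sqrt{KT})$ and, up to a horizon-free term, $O(\sigma K\sqrt{NT\ln T})$. We close this gap. For $N\ge 2K$, unit rewards at most $1$ and $c\le\frac12\min\{1,\sigma/\sqrt T\}$, the minimax regret is
$$\Theta\Big(\min\Big\{NT,\ \sigma K\sqrt T+N\frac{\ln K}{\ln\ln K}\Big\}\Big),$$
and the upper bound holds for every $c$. The second term persists without noise. We also determine, up to a constant factor, the time needed to identify all capacities, given a bound $M\in[2K,N]$ on their sum and a lower bound on the unit rewards. Without noise it is $(1+o(1))\ln K/\ln(\frac NM\ln K)+O(1)$ slots.

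## 1. Introduction

A scheduler that sends requests to servers may know neither how many requests a server can handle nor what a served request is worth. In the model of Li et al. (2025), an arm with capacity $m_k$ and unit reward $\mu_k$ returns $\mu_k\min\{a,m_k\}$ plus noise when it receives $a$ plays. Capacity is scarce, in the sense that there are enough plays to fill every arm.

Li et al. settle the sample complexity of one arm, which is of order $\sigma^2\mu_k^{-2}\ln(1/\delta)$. The situation with many arms is less clear. Locating a capacity generally requires exceeding it, and the arms compete for the plays needed to do so. This competition contributes a factor $K$ to their instance-dependent regret bound. Their instance-independent bounds differ by a factor $\sqrt{KN\ln T}$, and their experiments show a much weaker dependence on $N$ than their bounds predict.

We determine what the competition costs in the worst case. It does not multiply the statistical terms, but it adds a term of its own. Write $\Lambda=\ln K/\ln\ln K$.

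- **Sample complexity.** Suppose the total capacity is at most $M\in[2K,N]$ and all unit rewards are at least $\mu$. Identifying all capacities with error probability $\delta\le1/4$ takes
$$\Theta\Big(1+\frac{\ln K}{\ln(\frac NM\ln K)}+\frac{\sigma^2}{\mu^2}\ln\frac K\delta\Big)$$
slots (Theorems 1 and 4).
- **Regret lower bounds.** Let $N\ge2K$ and let unit rewards be at most $1$. Every strategy has worst-case regret $\Omega(N\min\{T,\Lambda\})$ for $c\le1/2$, even if $\sigma=0$. For $c\le\frac12\min\{1,\sigma/\sqrt T\}$ it also has worst-case regret $\Omega(\min\{NT,\sigma K\sqrt T\})$ (Theorem 6).
- **A matching algorithm.** For unit rewards at most $1$ and every $c$, an explicit algorithm has regret $O(\sigma K\sqrt T+N\Lambda)$, with no further logarithmic factor (Theorem 10).

## 2. Related Work

**Shareable arms.** Wang et al. (2022) introduced shareable arms with unknown capacities. Their model has fewer plays than arms, and its noise scales with the load. Xie et al. (2026) study prioritized sharing. The closest work is Li et al. (2025), whose model we use. With $V=\sum_km_k\mu_k$, their Theorems 7 and 16 give the regret bounds $\Omega(\sigma\sqrt{KT})$ and $O(\sigma K\sqrt{NT\ln T}+KV+K^2cN)$. To our knowledge these are the best published instance-independent bounds for the model.

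**Resource allocation.** Lattimore et al. (2014) and Dagan and Crammer (2018) study success probabilities that grow linearly up to the known plateau $1$. The upper bound of the latter contains an additive $K\ln K$ term. Verma et al. (2019) learn thresholds from censored losses. Bachoc et al. (2025) prove $\tilde O(K\sqrt T)$ and $\Omega(K\sqrt T)$ bounds when the response curves are known. In our setting both the slope and the plateau are unknown. We know of no earlier lower bound of order $\Lambda$ for these problems.

**Techniques.** The $K\sqrt T$ lower bound is a standard hypercube argument on paired arms, a pairing also used by Bachoc et al. Our hard prior uses a discrete form of the equal-revenue distribution of auction theory. Lemma 3 is the scheduling argument of Graham (1966) and Brent (1974), and Lemma 8 uses systematic sampling (Madow, 1949). Search by noisy comparisons is standard in convex bandits (Agarwal et al., 2011). Confidence levels that relax toward the horizon come from Audibert and Bubeck (2009) and Auer and Ortner (2010).

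## 3. Model and Problem Formulation

There are $K\ge3$ arms and a movement cost $c\ge0$. Arm $k$ has an integer capacity $m_k\ge1$ and a unit reward $\mu_k>c$, and $\sum_km_k\le N$. In slot $t$ the learner chooses integers $a_{k,t}\ge0$ with $\sum_ka_{k,t}\le N$. From each played arm it observes
$$y_k(a_{k,t})+\xi_{k,t},\qquad y_k(a)=\mu_k\min\{a,m_k\},$$
and it pays $c$ per play.

We say that $X$ has *variance proxy* $v$ if $\mathbb Ee^{sX}\le e^{s^2v/2}$ for all real $s$. The noises are independent with variance proxy $\sigma^2$. Our lower bounds use $\mathcal N(0,\sigma^2)$ noise. The learner knows $K,N,c,\sigma$ and the horizon $T$, and may randomize.

The optimal action is $(m_1,\dots,m_K)$. The regret of an action $a$ is
$$\sum_k(\mu_k-c)(m_k-a_k)^++c\sum_k(a_k-m_k)^+\ \le\ V+cN,\qquad V=\sum_km_k\mu_k. \tag{1}$$
Let $Reg(T)$ be its sum over $T$ slots. We study two quantities.

- The **minimax regret** $\mathcal R$, for $c<1$, is the infimum over strategies of the supremum of $\mathbb E[Reg(T)]$ over instances with all $\mu_k\le1$.
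- The **sample complexity** $T_{\rm id}$, for given $M$, $\mu>c$ and $\delta$, is the least number of slots after which some strategy outputs all capacities correctly with probability at least $1-\delta$, on every instance with $\sum_km_k\le M$ and all $\mu_k\ge\mu$.

Put
$$\rho=\frac NM,\qquad \Lambda_\rho=\frac{\ln K}{\ln(\rho\ln K)},\qquad\Lambda=\Lambda_1 .$$
The letter $C$ denotes a universal constant that may change between occurrences. A term $o(1)$ tends to $0$ as $K\to\infty$, uniformly in the other parameters.

## 4. Sample Complexity of Learning All Capacities

### 4.1. Lower Bound

**Theorem 1** *If $2K\le M\le N$ and $\delta\le1/4$, then*
$$T_{\rm id}\ge\max\Big\{(1-o(1))\Lambda_\rho,\ \frac{\sigma^2}{2\mu^2}\ln\frac K\delta\Big\}.$$

**Remark 2** A single noiseless arm is identified in two slots, with $1$ and $N$ plays. The first term is therefore caused by the shared budget. In the hard instance, one large arm is hidden among arms with heavy-tailed capacities. At every load, so many other arms still look unsaturated that the load of the large arm can grow only by a factor of about $\rho\ln K$ per slot, on average.

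### 4.2. Upper Bound

Both of our algorithms let each arm run its own search and request plays from a common budget $B$. In each round, the *scheduler* sorts the pending requests in decreasing order and grants the longest prefix whose total is at most $B$. An arm issues its next request after the previous one has been granted.

**Lemma 3** *Suppose each arm issues at most $d$ requests, each of size at most $B$, and all requests together have size at most $Q$. Then the scheduler finishes within $d+2Q/B$ rounds.*

**Algorithm 1 (Identify).** The inputs are $\mu$, $\delta$ and an integer $\beta\ge2$. Let $q\ge1$ be the least power of two that is at least $3200\sigma^2\mu^{-2}\ln(K/\delta)$, with $q=1$ if $\sigma=0$.

List the *heights* $1,2,4,\dots,q$, followed by those numbers $\lceil N/K\rceil\beta^i$, $i\ge0$, that exceed $q$. Replace the first entry that is at least $N$ by $N$, and end the list there. Under the scheduler with budget $N$, each arm does the following.

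1. For each height $h$ in turn, play $h$ for $\lceil q/h\rceil$ slots. Let $\bar Y(h)$ be the average reward and put $z=\bar Y(h)/\bar Y(1)$. Stop when $z<h/2$ or $h=N$.
2. With the last $z$, put $l=\lceil2z/3\rceil$ and $u=\min\{N,\lfloor3z/2\rfloor\}$. Play each for $q$ slots, obtaining averages $\bar Y_l$ and $\bar Y_u$.
3. Output the integer nearest to $l\bar Y_u/\bar Y_l$.

The algorithm aborts if a ratio is undefined, a request lies outside $[1,N]$, or the time bound below is exceeded. Step 3 is the ratio estimator of Wang et al. (2022) and Li et al. (2025).

**Theorem 4** *Let $\sum_km_k\le M\le N$, all $\mu_k\ge\mu$, and $\delta\le1/4$. With probability at least $1-\delta$, Algorithm 1 identifies all capacities within $\log_\beta K+C(q+\beta/\rho)$ slots, using at most $C((q+\beta)M+N)$ plays in total. Consequently,*
$$T_{\rm id}\le(1+o(1))\Lambda_\rho+C\Big(1+\frac{\sigma^2}{\mu^2}\ln\frac K\delta\Big).$$

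**Remark 5** Theorems 1 and 4 quantify the value of extra plays, which Li et al. examine experimentally by varying $N/M$. Without noise, a constant ratio $N/M$ does not even change the leading constant. A bounded number of slots requires $N/M\ge K^{\Omega(1)}$.

## 5. Regret Lower Bounds

**Theorem 6** *Let $N\ge2K$.*

*(a) For all $\sigma\ge0$ and $0\le c<1$, we have $\mathcal R\ge(1-c)N/6$ and*
$$\mathcal R\ge(1-o(1))(1-c)(N-K)\min\{T,\Lambda\}.$$

*(b) If $c\le\frac12\min\{1,\sigma/\sqrt T\}$, then $\mathcal R\ge\frac{e^{-4}}{512}\min\{NT,\sigma K\sqrt T\}$.*

**Remark 7** Some restriction on $c$ is necessary in (b). For fixed $c>0$ the regret is logarithmic in $T$, by Theorem 14 of Li et al. Their $\Omega(\sigma\sqrt{KT})$ bound also takes $c$ of order $T^{-1/2}$.

## 6. Algorithm and Regret Upper Bounds

### 6.1. Fractional Allocations

The next lemma lets us work with real allocations. We call its procedure a *step of length $\tau$ at $a$*.

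**Lemma 8** *Suppose all $\mu_k\le\bar\mu$. Let $a\in\mathbb R_{\ge0}^K$ satisfy $\sum_ka_k\le N$, and let $\tau\ge1$ be an integer. One can play $\tau$ feasible actions whose expected total regret is $\tau$ times the regret (1) of $a$. Given the past, the total reward of arm $k$ is $\tau y_k(a_k)$ plus an error with variance proxy $\tau\sigma^2+\bar\mu^2$.*

### 6.2. The Climb-and-Trim Algorithm

For each arm the algorithm keeps a load $u_k$ and a lower estimate $l_k\le u_k$ of its capacity. Upward exploration uses only unassigned plays, and a phase commits at most half of them. Bisection then shrinks the total width of the intervals $[l_k,u_k]$ below the number of plays still unassigned. As a result, the unassigned plays remain a constant fraction or more of the unused capacity, and no arm has to borrow from another.

The input is a bound $\bar\mu$ on the unit rewards. Let $I=\lceil\log_2K\rceil$, let $p$ be the least positive integer with $p2^p\ge I$, and put $r=2^p$. Then $r=\Theta(\Lambda)$.

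Let $\alpha=1.001$, $\theta=0.995$ and $t_j=r\alpha^j$. Let $J\ge0$ be least with $t_J\ge T$, and let $n_j$ be the power of two in $[t_j,2t_j)$. Define
$$\lambda_j=3(J-j+1000),\qquad\zeta=\bar\mu\sqrt{r+\log_2(8T)},$$
$$\epsilon_j=2\sqrt{\lambda_j}\Big(\frac{\sigma}{\sqrt{t_j}}+\frac{\zeta}{t_j}\Big),\qquad E_j=\theta^jcN+1200K\epsilon_j .$$

**Algorithm 2 (Climb-and-Trim).** Start with all $l_k=u_k=0$. In phase $j=0,\dots,J$, write $n=n_j$, $\epsilon=\epsilon_j$ and
$$B=B_j=\min\Big\{N-\sum_ku_k,\ E_j/c\Big\},\qquad h_i=2^{i-I}B\quad(0\le i\le I),$$
where $E_j/0=\infty$. Each phase has two parts.

**Climb.** This part has $134r$ steps of length $n/r$. Arms request increments above $u_k$ from the scheduler with budget $B$, and stay at $u_k$ when not served.

To *test level $i\ge1$*, arm $k$ takes $\lceil r2^{-i}\rceil$ steps at $u_k+h_i$ and as many at $u_k+h_{i-1}$. The test is positive if the first average reward per slot exceeds the second by at least $2^i\epsilon$. Starting from $i=0$, each arm searches as follows.

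1. While $i+p\le I$, test level $i+p$. If the test is positive, increase $i$ by $p$. Otherwise leave the loop.
2. At most $p-1$ times, and while $i<I$, test level $i+1$. If the test is positive, increase $i$ by $1$. Otherwise leave the loop.
3. Return $d_k=h_i$.

If all searches end in time and $\sum_kd_k\le8B$, increase each $u_k$ by $d_k/16$.

**Trim.** Run the following test twice in succession, on all arms in parallel.

1. Put $b_k=(l_k+u_k)/2$. Take pairs of steps, one at $u_k$ and one at $b_k$, with lengths $1,1,2,4,\dots,n/2$.
2. After $t\in\{1,2,4,\dots,n\}$ slots at each point, let $S_t$ be the total reward at $u_k$ minus the total reward at $b_k$.
3. As soon as $S_t\ge n\epsilon$, the test is positive. Set $l_k\leftarrow b_k$ and stay at $u_k$ for the remaining steps.
4. If this never happens, the test is negative. Set $u_k\leftarrow b_k$.

**Proposition 9** *If all $\mu_k\le\bar\mu$, Algorithm 2 satisfies*
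$$\mathbb E[Reg(T)]\le C\Big(\sigma K\sqrt T+(V+cN)\Lambda+\bar\mu K\sqrt\Lambda\,\ln^2(2T)\Big).$$

### 6.3. Regret Upper Bounds

The last term comes from rounding. We absorb it by first identifying the arms whose unit rewards are far above the noise.

**Algorithm 3.** Put $\mu_0=\sigma\sqrt{3200\ln(4KT)}$.

1. Give every arm one play for one slot. Call an arm *strong* if its reward is at least $2\mu_0$.
2. Run Algorithm 1 on the strong arms, with $\mu=\mu_0$, $\delta=1/(4T)$, $\beta=r$ and $M=N$. From then on, give each strong arm its estimated capacity.
3. Run Algorithm 2 on the other arms with the remaining plays. Use $\bar\mu=3\mu_0$, or $\bar\mu=\min\{1,3\mu_0\}$ if unit rewards are known to be at most $1$.

Both subroutines keep the original $K$ in their parameters. If step 2 aborts or returns infeasible estimates, play arbitrarily.

**Theorem 10** *For every $c\ge0$, Algorithm 3 has the following guarantees.*

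*(a) If $T\ge\ln^3K$, then $\mathbb E[Reg(T)]\le C(\sigma K\sqrt T+(V+cN)\Lambda)$ on every instance.*

*(b) If unit rewards are known to be at most $1$, then $\mathbb E[Reg(T)]\le C(\sigma K\sqrt T+N\Lambda)$ for every $T$.*

Compared with Theorem 16 of Li et al., part (a) removes a factor $\sqrt{N\ln T}$ from the leading term and replaces $KV+K^2cN$ by $(V+cN)\Lambda$.

**Corollary 11** *If $N\ge2K$ and $c\le\frac12\min\{1,\sigma/\sqrt T\}$, then*
$$\mathcal R=\Theta\big(\min\{NT,\ \sigma K\sqrt T+N\Lambda\}\big).$$
*For $N\ge 2K$, the supremum of $\mathcal R$ over $c\in[0,1)$ has the same order. Moreover, if $\sigma=0$, $c\in[0,1)$ is fixed and $T\ge\Lambda$, then $\mathcal R/(N\Lambda)\to1-c$ as $K$ and $N/K$ tend to infinity.*

## 7. Conclusion

For $N\ge2K$ and unit rewards at most $1$, the instance-independent regret guarantee can be improved to order $\min\{NT,\sigma K\sqrt T+N\ln K/\ln\ln K\}$. No guarantee that holds for all movement costs can do better. We have not determined the minimax regret for noisy instances with $c\gg\sigma/\sqrt T$, where Theorems 6(a) and 10 still apply but need not match. The universal constants are large and have not been optimized.

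## Appendix A. Technical Proofs

We use two standard facts.

- **Bretagnolle–Huber inequality.** For probability measures $P,Q$ and any event $A$, we have $P(A)+Q(A^c)\ge\frac12e^{-KL(P,Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2).
- **Maximal inequality.** Suppose a martingale starts at $0$ and the conditional variance proxies of its increments sum to at most $v$. Then it reaches $x>0$ with probability at most $e^{-x^2/(2v)}$.

The scheduler decides before the current noise is drawn. The second fact therefore applies to the successive observations of any one arm.

### A.1. Sample Complexity Proofs

Fix a strategy, defined on all observation sequences, and a number $g>0$. Give all arms the same unit reward. Let $X_1,\dots,X_K$ be independent integer variables with
$$\mathbb P(X_k\ge i)=\frac g{g+i},\qquad i=0,1,2,\dots$$
In *run $0$* the capacities are $1+X_k$. *Run $k$* is the same, except that arm $k$ has infinite capacity. All runs share the noise and the random choices of the strategy. These auxiliary runs need not satisfy the bound on total capacity.

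Let $a^k_t$ be the load of arm $k$ in slot $t$ of run $k$, and put
$$w^k_0=g,\qquad w^k_t=g+\max_{s\le t}(a^k_s-1)^+ .$$
Let $\kappa$ be an independent uniformly random arm.

**Lemma 12** *For every $t\ge1$, $\ \mathbb E\big[(w^\kappa_t/g)^{1/t}\big]\le1+N/(Kg)$.*

**Proof** Run $k$ is independent of $X_k$. Given that run, the event $\{g+X_k\ge w^k_{s-1}\}$ has probability $g/w^k_{s-1}$. On this event, run $k$ never gives arm $k$ more than $1+X_k$ plays before slot $s$. By induction, runs $0$ and $k$ then have the same observations before slot $s$, and hence the same action in slot $s$.

The expected load of arm $k$ in slot $s$ of run $0$ is therefore at least $\mathbb E[g\,a^k_s/w^k_{s-1}]$. The loads in run $0$ sum to at most $N$, so
$$\mathbb E\big[a^\kappa_s/w^\kappa_{s-1}\big]\le N/(Kg).$$
Since $w^\kappa_s\le w^\kappa_{s-1}+a^\kappa_s$, the AM–GM inequality gives
$$(w^\kappa_t/g)^{1/t}\le\frac1t\sum_{s=1}^t\frac{w^\kappa_s}{w^\kappa_{s-1}}\le1+\frac1t\sum_{s=1}^t\frac{a^\kappa_s}{w^\kappa_{s-1}}.$$
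Take expectations. ■

**Proof** (Theorem 1)

*The first term.* Let $K$ be large, and put
$$\eta=\frac1{\ln\ln K},\qquad M'=M-K,\qquad g=\frac{\eta^3M'}{K\ln K},\qquad t_*=\Big\lfloor\frac{\ln K}{\ln(3\rho\eta^{-4}\ln K)}\Big\rfloor .$$
Since $M'\ge M/2$, we have $1+N/(Kg)\le3\rho\eta^{-3}\ln K$. By Lemma 12 and Markov's inequality, with probability at least $1-\eta$,
$$w^\kappa_{t_*}\le g(3\rho\eta^{-4}\ln K)^{t_*}\le gK\le\eta M'. \tag{2}$$
This holds trivially if $t_*=0$. Also,
$$\mathbb E\min\{X_k,M'\}=\sum_{i=1}^{M'}\frac g{g+i}\le g\ln(1+M'/g)\le2g\ln K.$$
Applying Markov's inequality to $\sum_k\min\{X_k,M'\}$ gives $\mathbb P(\sum_kX_k>\eta M')\le2\eta^2\le\eta$. Let $\mathcal G$ be the event that (2) holds and $\sum_kX_k\le\eta M'$. Then $\mathbb P(\mathcal G)\ge1-2\eta$.

Put $m^\circ=\lfloor(1-\eta)M'\rfloor$. Draw $m_\kappa$ uniformly from $\{m^\circ,m^\circ+1\}$, independently of everything else. Let $m_k=1+X_k$ for $k\ne\kappa$, and condition on $\sum_kX_k\le\eta M'$. The total capacity is then at most $K+\eta M'+m^\circ\le M$. This prior does not depend on the strategy, and conditioning does not decrease the probability of $\mathcal G$.

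On $\mathcal G$, run $\kappa$ gives arm $\kappa$ at most $1+\eta M'\le m^\circ$ plays in each of the first $t_*$ slots. During these slots the true run thus coincides with run $\kappa$, for both values of $m_\kappa$. The output after $t_*$ slots is consequently wrong with probability at least $(1-2\eta)/2>1/4$. Hence
$$T_{\rm id}\ge t_*+1\ge(1-o(1))\Lambda_\rho,$$
because $\ln(3\eta^{-4})=o(\ln\ln K)$.

*The second term.* Let $\sigma>0$. Take all unit rewards equal to $\mu$ and the capacities independent and uniform on $\{1,2\}$. Give the learner $t$ samples of $\mathcal N(\mu m_k,\sigma^2)$ for every arm. From these it can simulate any $t$-slot strategy, since loads $0$ and $1$ carry no information.

By independence, the best probability of success is $(1-\pi)^K$, where $\pi$ is the Bayes error for one arm. The Bretagnolle–Huber inequality gives $\pi\ge\frac14e^{-t\mu^2/(2\sigma^2)}$. Success with probability $1-\delta$ requires $K\pi\le-\ln(1-\delta)\le4\delta/3$. Since $K/\delta\ge12$,
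$$t\ge\frac{2\sigma^2}{\mu^2}\ln\frac{3K}{16\delta}\ge\frac{\sigma^2}{2\mu^2}\ln\frac K\delta .\qquad■$$

**Proof** (Lemma 3)

There are at most $d$ rounds in which all pending requests are granted. In any other round, the first refused request is no larger than the granted total, and together they exceed $B$. Such a round grants more than $B/2$, so there are at most $2Q/B$ of them. ■

**Proof** (Theorem 4)

Consider the event that, for every arm $k$, each $\bar Y(h)$ is within $\mu_k\min\{h,q\}/20$ of $y_k(h)$, and $\bar Y_l,\bar Y_u$ are within $\mu_k/20$ of their means. A condition of the first kind fails with probability at most $2(\delta/K)^{4\min\{h,q\}}$. One of the second kind fails with probability at most $2(\delta/K)^4$. At most $\log_\beta K+2$ heights exceed $q$. The total failure probability is thus at most $2K(\log_2K+6)(\delta/K)^4\le\delta$.

Assume the event, fix an arm, and write $m=m_k$.

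*Correctness.* If $h\le m$, then $z\ge19h/21>h/2$. So the stopping height is at least $m$. If a height $h$ is passed, then $h/2\le(m+h/20)/0.95$, so $h\le3m$.

The stopping height $h$ has a predecessor $h'\le3m$, and $\min\{h,q\}\le2h'\le6m$. Therefore the last $z$ satisfies
$$z\in[0.7m/1.05,\ 1.3m/0.95]\subseteq[2m/3,\ 3m/2].$$
It follows that $4m/9\le l\le m\le u\le3m$, and
$$\Big|\frac{l\bar Y_u}{\bar Y_l}-m\Big|\le\frac{(l+m)/20}{0.95\,l}<\frac12 .$$

*Time.* The arm issues at most $\log_\beta K+7q$ requests. It visits at most $3m+1$ heights, and each height up to $q$ uses at most $2q$ plays. The visited heights above $q$ sum to at most three times the last one, which is at most $\max\{\lceil N/K\rceil,3\beta m\}$. Step 2 uses at most $4qm$ plays.

All arms together use at most $C((q+\beta)M+N)$ plays, and Lemma 3 gives the time bound.

Finally, put $x=\rho\ln K$ and $\beta=\lceil x/\ln^2x\rceil\ge2$. Then $\log_\beta K=(1+o(1))\Lambda_\rho$ and $\beta/\rho\le1+\Lambda_\rho/\ln x$. This gives the bound on $T_{\rm id}$. ■

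### A.2. Regret Lower Bound Proofs

**Proof** (Theorem 6)

(a) Take all $\mu_k=1$. Some arm has expected load at most $N/3$ in the first slot. Give it capacity $N-K+1\ge N/2$ and give the others capacity $1$. The first slot then costs at least $(1-c)N/6$.

For the second bound, use the first prior in the proof of Theorem 1 with $M=N$. On $\mathcal G$, each of the first $\min\{T,t_*\}$ slots costs at least
$$(1-c)(m^\circ-1-\eta M')=(1-o(1))(1-c)(N-K).$$
The claim follows from $\mathbb P(\mathcal G)=1-o(1)$ and $t_*=(1-o(1))\Lambda$.

(b) We may assume $\sigma>0$. Give all arms the unit reward $\mu=\min\{1,\sigma/\sqrt T\}$, and put $d=\min\{\lfloor N/(2K)\rfloor,\lceil\sigma/\sqrt T\rceil\}$. Then
$$\min\{N/(4K),\ \sigma/\sqrt T\}\le d\mu\le2\sigma/\sqrt T .$$
Form $\lfloor(K-1)/2\rfloor\ge K/4$ disjoint pairs of arms. Independently for each pair, choose the capacities $(d,2d)$ or $(2d,d)$ with equal probability. The pairs have total capacity at most $3N/4$. Give the remaining one or two arms fixed positive capacities that bring the total to $N$.

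Since $\sum_ka_k\le\sum_km_k$ and $c\le\mu/2$, the regret (1) is at least $\frac\mu4\sum_k|a_k-m_k|$. Call a pair *misjudged* in a slot if exactly one of the load and the capacity of its first arm exceeds $3d/2$. Each misjudged pair costs at least $d\mu/8$.

By the chain rule, swapping the capacities of one pair changes the law of the history by KL divergence at most $2T(d\mu)^2/(2\sigma^2)\le4$. By the Bretagnolle–Huber inequality, each pair is misjudged in each slot with probability at least $e^{-4}/4$ under the prior. Hence
$$\mathcal R\ge T\cdot\frac K4\cdot\frac{d\mu}8\cdot\frac{e^{-4}}4\ge\frac{e^{-4}}{512}\min\{NT,\sigma K\sqrt T\}.\qquad■$$

### A.3. Regret Upper Bound Proofs

**Proof** (Lemma 8)

Draw $U$ uniformly from $[0,1)$ and put
$$A_k=\Big\lfloor U+\tau\sum_{i\le k}a_i\Big\rfloor-\Big\lfloor U+\tau\sum_{i<k}a_i\Big\rfloor .$$
Then $A_k\in\{\lfloor\tau a_k\rfloor,\lceil\tau a_k\rceil\}$, $\mathbb EA_k=\tau a_k$ and $\sum_kA_k\le\tau N$.

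Deal these plays cyclically to the $\tau$ slots, one arm after another. Each slot receives at most $N$ plays, and every load of arm $k$ lies in $[\lfloor a_k\rfloor,\lceil a_k\rceil]$. Because $m_k$ is an integer, both $y_k$ and the regret of arm $k$ are affine on this interval. This proves the claims about expectations.

The rounding error in the total reward is centered and lies in an interval of length $\bar\mu$. By Hoeffding's lemma it has variance proxy at most $\bar\mu^2$. The noise adds $\tau\sigma^2$. ■

For Proposition 9 we may assume $T\ge r$, since otherwise (1) suffices. Then $t_J\le\alpha T$ and $n_j\le4T$. Put $F_j=\theta^jV+E_j$ and $\delta_j=4^{j-J}$. The definitions give
$$n_j^2\epsilon_j^2\ge4\lambda_j(n_j\sigma^2+\zeta^2),\qquad 11e^{-\lambda_j}\le\delta_j^2. \tag{3}$$
For $j<J$ they also give $\alpha^{-3/2}\le\epsilon_{j+1}/\epsilon_j\le\alpha^{-1/2}$. Hence, for both $\Phi=E$ and $\Phi=F$,
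$$\Phi_j\ge1200K\epsilon_j,\qquad\theta\Phi_j\le\Phi_{j+1}\le\alpha^{-1/2}\Phi_j. \tag{4}$$

At the start of phase $j$, let $x_k=(m_k-u_k)^+$ and define
$$D_j=\sum_kx_k,\qquad G_j=\sum_k\mu_kx_k,\qquad W_j=\sum_k(u_k-l_k),\qquad H_j=\sum_k(l_k-m_k)^+ .$$
These are the unused capacity, its value, the total width of the intervals, and the total error of the lower estimates. We drop the index $j$ inside a phase.

Climb commits at most $B/2$ plays. Trim never increases a load, and it divides the total width by $4$. By induction, on every sample path,
$$B_{j+1}\ge B_j/2>0,\qquad W_{j+1}\le\tfrac14(W_j+\tfrac12B_j)\le\tfrac38B_j\le B_{j+1}. \tag{5}$$
In particular, all allocations are feasible.

**Lemma 13** *Consider one Trim test, condition on the past, and let $\Delta=y_k(u_k)-y_k(b_k)\ge0$.*

*(i) If $\Delta=0$, the test is positive with probability at most $e^{-\lambda}$.*

*(ii) If $\Delta\ge2\epsilon$, then $\Delta\cdot\mathbb P(\text{negative})\le2\epsilon e^{-\lambda}$.*

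*(iii) The number $\nu$ of slots spent at $b_k$ satisfies $\Delta\,\mathbb E\nu\le\Delta+4n\epsilon$.*

**Proof** There are at most $\log_2(2n)\le\log_2(8T)$ pairs of steps. By Lemma 8 and (3), the martingale $S_t-t\Delta$, stopped when the test ends, has total variance proxy at most
$$2(n\sigma^2+\zeta^2)\le n^2\epsilon^2/(2\lambda).$$
It therefore deviates by $zn\epsilon$ in a given direction with probability at most $e^{-\lambda z^2}$. Taking $z=1$ proves (i).

If $\Delta=2z\epsilon$ with $z\ge1$, a negative test requires a downward deviation of at least $zn\epsilon$. Since $ze^{-\lambda z^2}\le e^{-\lambda}$, this proves (ii).

Either $\nu=1$ or $S_{\nu/2}<n\epsilon$. Hence $\Delta\nu\le\Delta+2n\epsilon+2\max_t(t\Delta-S_t)^+$. Integrating the tail bound shows that the maximum has mean at most $n\epsilon$. This proves (iii). ■

A negative Trim test increases $G$ by exactly $\Delta$. It increases $cD$ by at most $\Delta$, because $c<\mu_k$. Let $L_j$ be the sum of $\Delta$ over the negative Trim tests of phase $j$ that have $\Delta\ge2\epsilon_j$. There are at most $2K$ Trim tests in a phase, so
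$$\sum_{\text{negative}}\Delta\le4K\epsilon_j+L_j,\qquad\mathbb EL_j\le4K\epsilon_je^{-\lambda_j}. \tag{6}$$

If $\Delta>0$, then $b_k<m_k$. So $H$ can increase only through a positive test with $\Delta=0$. The distances $b_k-l_k$ in the two rounds of Trim sum to at most $\frac34B+\frac38B\le2B$. By Lemma 13(i),
$$0\le H_{j+1}-H_j\le2B_j,\qquad\mathbb E[H_{j+1}-H_j]\le2B_je^{-\lambda_j}. \tag{7}$$
The expectations in (6) and (7) are conditional on any history before the phase.

Call phase $j$ *sound* if
$$G_j\le F_j,\qquad cD_j\le E_j,\qquad H_j\le\delta_jB_j .$$
Phase $0$ is sound.

**Lemma 14** *Given any history at which phase $j<J$ is sound, phase $j+1$ is sound with probability at least $1-\delta_j$.*

**Proof** We first show that $D\le3B$. If $B=E_j/c$, this follows from soundness. Otherwise $B=N-\sum_ku_k$, and $\sum_km_k\le N$ gives
$$D=\sum_k(m_k-u_k)+\sum_k(u_k-m_k)^+\le B+W+H\le3B .$$

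For the analysis of Climb, let the searches continue past the deadline if necessary. We will see that they meet it on the event that we use.

By Lemma 8 and (3), the error of the statistic at level $i$ has variance proxy at most
$$2^{i+1}(n\sigma^2+r\bar\mu^2)/n^2\le2^i\epsilon^2/(2\lambda).$$
It therefore deviates by $2^i\epsilon$ in a given direction with probability at most $e^{-2^i\lambda}$. Each arm tests each level at most once.

*The searches end in time.* A *false positive* is a positive test at a level $i$ with $x_k\le h_{i-1}$, where the true difference is $0$. Let $Z$ be the sum of $h_i$ over all false positives. Since $Kh_0\le B$,
$$\mathbb EZ\le B\sum_{i\ge1}2^ie^{-2^i\lambda}\le Be^{-\lambda}.$$
So $Z\le B$ except with probability $e^{-\lambda}$. Each $d_k$ equals $h_0$, is less than $2x_k$, or is the height of a false positive. When $Z\le B$,
$$\sum_kd_k\le B+2D+Z\le8B .$$

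A test at level $i$ requests at most $2rh_0+2h_i$ in total. An arm that ends at level $i^*$ performs at most $i^*+2\le2^{i^*+1}$ tests, at distinct levels no higher than $i^*+p$. Its requests thus total at most $4rd_k+4rd_k=8rd_k$.

An arm also performs at most $I/p+p\le2r$ tests, so it issues at most $2(r+2r)=6r$ requests. By Lemma 3, all searches end within $6r+128r=134r$ steps, and the increments are committed.

*Climb makes progress.* Call arm $k$ *steep* if $\mu_kh_0\ge4\epsilon$. The other arms contribute at most $4\epsilon D/h_0\le24K\epsilon$ to $G$, and no more than that to $cD$.

For a steep arm and a level with $h_i\le x_k$, the true difference is $\mu_kh_{i-1}\ge2^{i+1}\epsilon$. Call a steep arm *missed* if some such test is negative. This has probability at most $\sum_{i\ge1}e^{-2^i\lambda}\le e^{-\lambda}$. By Markov's inequality, except with probability $4e^{-\lambda}$, the missed arms carry at most half of $G$ and at most half of $D$.

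When a search ends at level $i^*$, either $i^*=I$ or level $i^*+1$ has tested negative. A steep arm that is not missed therefore has $d_k=B\ge x_k/3$ or $2d_k>x_k$. Its unused capacity falls by at least $x_k/48$.

*The end of the phase.* By (6), $L_j\le K\epsilon$ except with probability $4e^{-\lambda}$. On the events above, (4) gives
$$G_{j+1}\le G_j-\tfrac1{48}\big(\tfrac12G_j-24K\epsilon\big)+5K\epsilon\le\big(\tfrac{95}{96}+\tfrac1{200}\big)F_j\le\theta F_j\le F_{j+1}.$$
The same calculation gives $cD_{j+1}\le E_{j+1}$.

By (7), $H_{j+1}-H_j\le\delta_jB_j$ except with probability $2e^{-\lambda}/\delta_j$. In that case (5) gives $H_{j+1}\le2\delta_jB_j\le\delta_{j+1}B_{j+1}$. The failure probabilities sum to at most $11e^{-\lambda}/\delta_j\le\delta_j$. ■

**Proof** (Proposition 9)

Put $P_j=G_j+cH_j$. In a sound phase, $P_j\le2F_j$. In every phase, (6), (7) and $cB_j\le E_j$ give
$$P_{j+1}\le P_j+3F_j+L_j .$$
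If $i$ is the last sound phase up to $j$, then the geometric decay in (4) gives $P_j\le CF_i+\sum_{i'<j}L_{i'}$.

By Lemma 14, a given $i<j$ is the last sound phase with probability at most $\delta_i$. Also $\mathbb EL_i\le\delta_iF_i$ by (6). Since $\delta_i\le4^{i-j}$ and $F_i\le2^{j-i}F_j$,
$$\mathbb EP_j\le CF_j+C\sum_{i<j}\delta_iF_i\le CF_j. \tag{8}$$

Phase $j$ lasts $138n_j$ slots, so the phases cover the horizon. Regret is nonnegative in each slot, so it suffices to bound the regret of all phases run to completion. By Lemma 8 we may evaluate (1) at the fractional allocations.

- Every allocation in phase $j$ exceeds the capacities by at most $H_j+W_j+B_j$ in total. The second sum in (1) thus costs at most $cH_j+2F_j$.
- During Climb, the first sum is at most $G_j$.
- During Trim, the first sum is at most $G_j+4K\epsilon_j+L_j$, plus $\Delta$ for each arm currently at its midpoint.

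By Lemma 13(iii), (6) and (8), the expected regret of phase $j$ is at most
$$Cn_jF_j+\mathbb E\sum_{\text{positive Trim tests of phase }j}\Delta .$$
By concavity of $y_k$, every test has $\Delta\le y_k(b_k)-y_k(l_k)$. A positive test moves $l_k$ to $b_k$, and $l_k$ never decreases. Over all phases, the last sum therefore telescopes to at most $V$.

Finally, $\alpha\theta<1$, $t_j\le\alpha^{j-J+1}T$ and $J+1\le C\ln(2T)$. Hence
$$\sum_{j=0}^Jn_jF_j\le Cr(V+cN)+CK\sum_{j=0}^J\sqrt{\lambda_j}\,\big(\sigma\sqrt{t_j}+\zeta\big)\le C\Big(r(V+cN)+\sigma K\sqrt T+K\zeta\ln^{3/2}(2T)\Big).$$
The bounds $r\le C\Lambda$ and $\zeta\le C\bar\mu\sqrt{\Lambda\ln(2T)}$ complete the proof. ■

**Proof** (Theorem 10)

The proofs of Theorem 4 and Proposition 9 use only that the number of arms is at most $K$. They therefore apply to both subroutines.

With probability at least $1-1/(2T)$, every reward in step 1 is within $\mu_0$ of its mean. Strong arms then have $\mu_k\ge\mu_0$, and the others have $\mu_k\le3\mu_0$. Algorithm 1 runs with $q=1$ and lasts at most $\log_rK+Cr\le C\Lambda$ slots. It fails with probability at most $1/(4T)$. By (1), these slots and the failure events together cost at most $C(V+cN)\Lambda$ in expectation.

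If neither failure occurs, the strong arms incur no further regret, and the remaining plays cover the capacities of the other arms. It remains to absorb the last term of Proposition 9.

If $T\ge\ln^3K$, then $\Lambda$ and $\ln(4KT)$ are both at most $CT^{1/3}$. Using $\bar\mu\le3\mu_0$, that term is at most
$$C\sigma KT^{1/3}\ln^2(2T)\le C\sigma K\sqrt T .$$
This proves (a).

In case (b) we have $V+cN\le2N$, so only $T<\ln^3K$ remains. Using $\bar\mu\le1$, the term is at most $K\sqrt\Lambda\ln^2(2\ln^3K)\le CK\Lambda\le CN\Lambda$. ■

**Proof** (Corollary 11)

With unit rewards at most $1$, each slot costs at most $N$. Together with Theorem 10(b), this gives the upper bound for every $c$.

For $c\le1/2$, Theorem 6(a) gives $\mathcal R\ge N\min\{T,\Lambda\}/C$, using its first bound for bounded $K$ and its second for large $K$. Averaging this with Theorem 6(b) gives the lower bound.

Now let $\sigma=0$. Run Algorithm 1 with $M=N$ and the value $\beta=o(\Lambda)$ from the proof of Theorem 4, and then play the capacities. The search lasts at most $(1+o(1))\Lambda$ slots and uses $o(N\Lambda)$ plays in total. By (1), its regret is at most $(1-c+o(1))N\Lambda$. Theorem 6(a) gives the matching lower bound when $N/K\to\infty$. ■
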